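# Minimax Dynamic Regret for Online Bayesian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An online sampler must follow a moving posterior while seeing only inexact gradients. Yang, Liu and Zhang (2023) state the dynamic regret bound $O(1+\sum_t w_t+\sum_t\epsilon_t)$ for this problem, where $w_t$ is the Wasserstein distance between consecutive posteriors and $\epsilon_t$ is the gradient error. We improve both exponents. One forward–backward step per round has Kullback–Leibler regret $O(1+\sum_t w_t^{4/3}+\sum_t\epsilon_t^2)$, with no geodesic smoothness or convexity assumption. This is optimal for every bounded sequence of movement budgets and every nonincreasing error schedule. For log-concave posteriors and centered sub-Gaussian errors, we show that the minimax regret at path length $V$ is of order $1+V+\sum_t\epsilon_t^2/t+V^{2/3}(\sum_t\epsilon_t^4)^{1/3}$, and we attain it without knowing $V$. In particular, a constant batch size suffices for sublinear regret when $V$ is sublinear, and batch size $t^\rho$ with $\rho>1/2$ gives regret $O(1+V)$.

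## 1. Introduction

When data arrive as a stream, a model has to be updated from the latest batch, because revisiting the whole history is too expensive. For a Bayesian model the object being updated is a distribution. Particle methods represent it by a cloud of points and move the cloud along a Wasserstein gradient of the Kullback–Leibler (KL) divergence.

Yang, Liu and Zhang (2023), henceforth YLZ, brought this approach to moving posteriors. They measure performance by dynamic regret, the accumulated KL divergence from the current posterior. Their main theorem concerns the evolution of the particle law and states the bound
$$O(\max(1,E_T,V_T)).$$
Here $E_T=\sum_t\epsilon_t$ is the accumulated gradient error and $V_T=\sum_tw_t$ is the Wasserstein path length of the posteriors.

That theorem leaves three issues open. First, it assumes that the Wasserstein gradient of the objective is Lipschitz. This fails for KL: the squared norm of the gradient is the relative Fisher information, which is zero at the posterior and unbounded on every Wasserstein ball. Second, its proof produces a term $\sqrt{TE_T}$ that the stated bound omits. Third, it comes with no lower bound.

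In this work we determine the optimal rates and improve on the bound as stated.

- **Arbitrary errors (Theorem 1).** Treating the entropy implicitly gives regret $O(1+\sum_tw_t^{4/3}+\sum_t\epsilon_t^2)$. The posteriors need not be log-concave. When they are, the constants are explicit and polynomial.
- **Centered errors (Theorem 2).** For log-concave posteriors, mixing logarithmically many step sizes replaces $\sum_t\epsilon_t^2$ by $\sum_t\epsilon_t^2/t+V_T^{2/3}(\sum_t\epsilon_t^4)^{1/3}$. For the batch size $t^{0.55}$ used by YLZ, this gives $O(1+V_T)$ in place of $O(T^{0.725}+V_T)$.
- **Optimality (Theorem 3).** Both results have matching lower bounds, with no logarithmic gap.

Like the theorem of YLZ, our results concern particle laws. Section 4.4 also gives a version for finitely many independent particles.

## 2. Related Work

Narayanan and Rakhlin (2017) and Lee et al. (2019) study the cost of sampling from changing log-concave distributions. Guo et al. (2022) study static regret on Wasserstein space. Bayraktar et al. (2026) obtain linear dynamic regret for mean-field networks driven by diffusions, and Ohn (2026) converts posterior tracking error into predictive regret.

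After YLZ, the closest work is Xin et al. (2026). They track moving targets with exact-gradient Langevin dynamics by combining log-Sobolev contraction with a weak triangle inequality. Our nonconvex argument has the same outline. Their bounds charge a Rényi divergence for each change of target, whereas we seek the optimal dependence on Wasserstein movement and gradient error.

In Euclidean space, Yang et al. (2016) obtain path-length bounds of order $V_T$ with exact gradients and $\sqrt{TV_T}$ with noisy ones. The exponents $T^{1/3}V^{2/3}$ are known from forecasting sequences of bounded variation (Baby and Wang, 2019). They also appear in flow matching under drift (Srikanth and Aggarwal, 2026).

Our update is the forward–backward scheme of Wibisono (2018) and Salim et al. (2020). Lemma 3(a) is an inexact form of the latter paper's main inequality; see Di Marino et al. (2025) for inexact schemes with a fixed objective. Lemma 3(b) adapts the proximal Polyak–Łojasiewicz argument (Karimi et al., 2016). Polyanskiy and Wu (2016) bound KL linearly in Wasserstein distance for regular densities, and Chae and Walker (2020) bound total variation by fractional powers of it. Lemma 2 is an interpolation inequality of this kind.

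For adaptation we combine a grid of step sizes (Zhang et al., 2018), the partition-tree prior (Veness et al., 2013) and greedy dyadic splitting (Birman and Solomjak, 1967). The weights are analyzed by a standard exponential-moment argument (Zhang, 2006).

## 3. The Online Problem on Euclidean Space $\mathcal W$

### 3.1 Preliminaries

Potentials $f_1,f_2,\dots$ on $\mathcal W\subset\mathbb R^d$ are fixed in advance. In YLZ, $f_t$ is a negative log-likelihood plus a weighted negative log-prior. The posterior at round $t$ is $p_t\propto e^{-f_t}\mathbf 1_{\mathcal W}$.

In round $t$ the learner chooses a law $q_t$ and then receives a vector field $g_t=\nabla f_t+e_t$. Let $\mathcal F_t$ denote the history through round $t$. Define
$$\mathcal R(T)=\sum_{t=1}^T\mathrm{KL}(q_t\|p_t),\qquad w_t=W_2(p_t,p_{t+1}),\qquad V_T=\sum_{t<T}w_t,\qquad U_T=\sum_{t<T}w_t^{4/3}.$$

**Assumption 1** (Bounded convex set). $\mathcal W$ is compact and convex, has diameter at most $R$, and contains the ball of radius $r>0$ about the origin.

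**Assumption 2** (Smoothness and vanishing gradient). Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal W$ and vanishes somewhere in $\mathcal W$.

These are the Euclidean assumptions of YLZ with convexity removed. They imply $|\nabla f_t|\le LR$. We set
$$M=1+LR^2,\qquad \tau=3R^2,\qquad \Gamma=(d+M+1)R/r.$$
The letters $c,C$ denote positive constants that depend only on $\mathcal W$ and $L$ and may change from line to line.

Theorem 1 allows any errors. Theorem 2 uses the following condition.

**Assumption 3** (Centered errors). There is a known nonincreasing sequence $\epsilon_t>0$ such that, for all $x\in\mathcal W$ and $a\in\mathbb R^d$,
$$\mathbb E[|e_t(x)|^2\mid\mathcal F_{t-1}]\le\epsilon_t^2,\qquad \mathbb E[e^{\langle a,e_t(x)\rangle}\mid\mathcal F_{t-1}]\le e^{\epsilon_t^2|a|^2/2}.$$

The second inequality forces conditional mean zero. Suppose $g_t$ averages $B_t$ independent unbiased gradients, each within distance $\Lambda$ of $\nabla f_t$, with $B_t$ nondecreasing. Then Hoeffding's lemma gives Assumption 3 with $\epsilon_t=\Lambda/\sqrt{B_t}$.

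### 3.2 The limit of the Euclidean analysis

YLZ derive their theorem by transferring an argument for maximum a posteriori (MAP) estimation. For MAP, the term $E_T$ is unavoidable. On $[-1,1]$, take the constant sequence $f_t=f^\pm$, where $f^\pm(x)=\frac\epsilon3(x\mp\frac12)^2$. The feedback $g_t=0$ has error at most $\epsilon$ for both signs. Since $(f^++f^-)/2\ge\epsilon/12$, one sign forces regret at least $E_T/12$. An improvement for sampling must therefore use the entropy in the objective.

## 4. Online Variational Inference on Wasserstein Space $\mathcal P_2(\mathcal W)$

### 4.1 The geometry of the KL divergence

We identify a law with its density. Write $\mathcal H(q)=\int q\log q$ and $\mathcal I(q\|p)=\int|\nabla\log(q/p)|^2dq$, with weak derivatives taken in the interior of $\mathcal W$. Assumption 1 is in force throughout. The laws $p\propto e^{-f}$ and $\tilde p\propto e^{-\tilde f}$ always have potentials satisfying Assumption 2.

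**Lemma 1** (Functional inequalities). We have $\mathrm{KL}(q\|p)\le C\,\mathcal I(q\|p)$. If $f$ is convex, then
$$\mathrm{KL}(q\|p)\le\tfrac\tau4\,\mathcal I(q\|p),\qquad W_2^2(q,p)\le\tau\,\mathrm{KL}(q\|p).$$

*Proof.* We use three standard facts (Bakry et al., 2014; Otto and Villani, 2000; Bobkov et al., 2001).

- An $\alpha$-strongly log-concave law on a convex set satisfies $\mathrm{KL}\le\mathcal I/(2\alpha)$.
- Adding a function of oscillation $b$ to the potential multiplies this constant by at most $e^b$.
- The inequality $\mathrm{KL}\le\tau\mathcal I/4$ implies $W_2^2\le\tau\,\mathrm{KL}$.

For convex $f$, apply the first fact to $f+|x|^2/R^2$ and remove the quadratic by the second. This gives the constant $eR^2/4\le\tau/4$. A general $f$ is a perturbation of the zero potential with oscillation at most $LR^2$. ∎

The next lemma is the source of the exponent $4/3$. Define
$$\omega(w)=\min\big\{3LRw,\ 7M^{1/3}(\Gamma\sqrt L\,w)^{4/3}\big\}.$$
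Note that $Lw^2\le\omega(w)$ for $w\le R$.

**Lemma 2** (Change of target).

(a) $\mathrm{KL}(p\|\tilde p)\le\omega(W_2(p,\tilde p))$.

(b) For every $q$, $\ \mathrm{KL}(q\|\tilde p)\le3M\,\mathrm{KL}(q\|p)+2\,\mathrm{KL}(p\|\tilde p)$.

(c) For every $a>0$ there is $C_a$, depending only on $a$ and $M$, such that for every $q$,
$$\mathrm{KL}(q\|\tilde p)\le(1+a)\,\mathrm{KL}(q\|p)+C_a\,\mathrm{KL}(p\|\tilde p).$$

*Proof.* See Appendix A. ∎

### 4.2 The forward–backward update

Given a law $q$, a field $g\in L^2(q)$ and a step size $h$, define
$$\mathsf{FB}_h(q,g)=\operatorname*{argmin}_{\nu\in\mathcal P_2(\mathcal W)}\Big\{\mathcal H(\nu)+\frac1{2h}W_2^2\big(\nu,(\mathrm{id}-hg)_\#q\big)\Big\}.$$
Each particle takes one gradient step, and an implicit entropy step follows. The second step uses no data. Appendix B shows that the minimizer exists and is unique.

**Lemma 3** (One inexact step). Let $\mathcal H(q)<\infty$, $g=\nabla f+e$, $\delta=\|e\|_{L^2(q)}<\infty$ and $q^+=\mathsf{FB}_h(q,g)$.

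(a) Suppose $f$ is convex and $h\le1/(2L)$. If $\Pi$ is the optimal coupling of $q$ and $p$, then
$$W_2^2(q^+,p)+2h\,\mathrm{KL}(q^+\|p)\le W_2^2(q,p)-2h\!\int\!\langle e(x),x-z\rangle\,d\Pi(x,z)+2h^2\delta^2.$$

(b) For $h=1/(2L)$, without convexity,
$$(1+c)\,\mathrm{KL}(q^+\|p)\le\mathrm{KL}(q\|p)+C\delta^2.$$

*Proof.* See Appendix B. ∎

### 4.3 Online algorithms on $\mathcal P_2(\mathcal W)$

**Algorithm 1.** Let $q_1$ be uniform on $\mathcal W$, and set $q_{t+1}=\mathsf{FB}_{1/(2L)}(q_t,g_t)$.

Smaller steps average out centered errors but react more slowly to movement. The second algorithm learns which step size to use on which time interval.

**Algorithm 2.** Let $q_1,q_2,q_3$ be uniform and put $m=1+3\tau L$. For each $N=2^k$ with $k\ge1$, run the following epoch.

1. *Trackers.* For $j=0,\dots,k$, let $q^j_{N/2}$ be uniform. For $N/2\le t<2N$, set
$$q^j_{t+1}=\mathsf{FB}_{h^j_t}(q^j_t,g_t),\qquad h_t^j=\frac{3\tau}{2n_t^j},\qquad n_t^j=m+\min\{t-N/2,\ 2^{j-1}\}.$$

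2. *Prior.* Starting from $\{N+1,\dots,2N\}$, recursively halve each interval of length greater than one, independently with probability $1/2$. Let $\pi_N$ be the law of the resulting partition $P$. Write $q_t^P=q_t^j$ when the interval of $P$ containing $t$ has length $2^j$.

3. *Mixture.* Put $\eta=1/(2R^2\epsilon_{N/2}^2)$. For $N<t\le2N$, form $\hat f_t(x)=\int_0^1\langle g_t(sx),x\rangle\,ds$ and set
$$\pi_t(P)\propto\pi_{t-1}(P)\exp\Big(-\eta\Big[\mathcal H(q_t^P)+\int\hat f_t\,dq_t^P\Big]\Big),\qquad q_{t+1}=\sum_P\pi_t(P)\,q_t^P.$$

For mini-batch gradients, $\hat f_t$ is the mini-batch potential up to a constant. Round $t$ updates $O(\log t)$ trackers. Neither algorithm needs $T$ or any information about the $w_t$.

### 4.4 Dynamic regret bounds on $\mathcal P_2(\mathcal W)$

**Theorem 1** (Regret with arbitrary errors). Let Assumptions 1 and 2 hold, and let $\delta_t=\|e_t\|_{L^2(q_t)}<\infty$. For every realization of the errors, Algorithm 1 satisfies
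$$\mathcal R(T)\le C\Big(1+\sum_{t<T}w_t^{4/3}+\sum_{t<T}\delta_t^2\Big).\tag{1}$$
If the $f_t$ are convex, then
$$\mathcal R(T)\le326M^3\Big(M+\sum_{t<T}\omega(w_t)+\frac1L\sum_{t<T}\delta_t^2\Big).\tag{2}$$

*Proof.* See Appendix C. ∎

Thus $\mathbb E\delta_t^2\le\epsilon_t^2$ gives $\mathbb E\mathcal R(T)\le C(1+U_T+\sum_{t<T}\epsilon_t^2)$.

The rate stated by YLZ follows even if only $\mathbb E\delta_t\le\epsilon_t$ is known. Indeed $U_T\le R^{1/3}V_T$. Also, projecting $g_t(x)$ onto the ball of radius $LR$ does not increase the error, and it ensures $\delta_t^2\le2LR\delta_t$.

The gain is polynomial even with exact gradients. A posterior moving at constant speed has $U_T\asymp V_T^{4/3}T^{-1/3}$, so the regret stays bounded for path lengths up to $T^{1/4}$.

**Remark** (Independent particles). Suppose $f_t$ is convex and $g_t$ is the gradient of a smooth convex function. Start any finite number of independent uniform particles. In round $t$, let each follow $dX=-g_t(X)\,ds+\sqrt2\,dB$, reflected at $\partial\mathcal W$, for time $1/(2L)$. Given the batches, the particles are independent, and their common law satisfies (2) with $\delta_t=\sup_{\mathcal W}|e_t|$. Appendix C proves this as well.

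**Theorem 2** (Regret with centered errors). Let Assumptions 1–3 hold and let the $f_t$ be convex. For every $T$, Algorithm 2 satisfies
$$\mathbb E\mathcal R(T)\le C\Big(1+U_T+\sum_{t\le T}\frac{\epsilon_t^2}t+V_T^{2/3}\Big(\sum_{t\le T}\epsilon_t^4\Big)^{1/3}\Big).$$

*Proof.* See Appendix D. ∎

The lower bounds below hold for every $\mathcal W$ satisfying Assumption 1 and every $L>0$. They apply to randomized learners that know all budgets, observe each entire field $g_t$, and have unlimited computation.

**Theorem 3** (Lower bounds). Fix a learner and a horizon $T$.

(a) Let $\bar w_t\in[0,1]$ be arbitrary and let $\epsilon_t\in[0,1]$ be nonincreasing. There are convex potentials satisfying Assumption 2 with $w_t\le\bar w_t$, and errors with $\sup|e_t|\le\epsilon_t$, such that
$$\mathbb E\mathcal R(T)\ge c\Big(1+\sum_{t<T}\bar w_t^{4/3}+\sum_{t<T}\epsilon_t^2\Big).$$

(b) Let $0\le V\le T-1$ and let $\epsilon_t\in(0,1]$ be nonincreasing. There are convex potentials and errors satisfying Assumptions 2 and 3, with $V_T\le V$, such that
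$$\mathbb E\mathcal R(T)\ge c\Big(1+V+\sum_{t\le T}\frac{\epsilon_t^2}t+V^{2/3}\Big(\sum_{t\le T}\epsilon_t^4\Big)^{1/3}\Big).$$

*Proof.* See Appendix E. ∎

Part (a) matches Theorem 1. Part (b) matches Theorem 2 because $U_T\le R^{1/3}V_T$.

**Remark** (Batch sizes). Batch size $t^\rho$ corresponds to $\epsilon_t\asymp t^{-\rho/2}$. For log-concave posteriors, errors satisfying Assumption 3, and path budget $V<T$, the rates are as follows.

| Batch exponent | Bound stated by YLZ | Minimax regret |
|---|---|---|
| $\rho=0$ | $T$ | $\log T+T^{1/3}V^{2/3}$ |
| $0<\rho<1/2$ | $V+T^{1-\rho/2}$ | $1+V+T^{(1-2\rho)/3}V^{2/3}$ |
| $\rho=1/2$ | $V+T^{3/4}$ | $1+V+V^{2/3}(\log T)^{1/3}$ |
| $1/2<\rho<2$ | $V+T^{1-\rho/2}$ | $1+V$ |

Growing batches are therefore unnecessary for sublinear regret. The minimax rate equals the exact-gradient rate, uniformly in $V$, exactly when $\rho>1/2$.

## 5. Conclusion

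The optimal KL regret of online sampling depends on the $4/3$ power of the posterior's movement and on the square of the gradient error. For centered errors and log-concave targets, we also found the minimax rate for every nonincreasing noise schedule.

The bounds match for fixed $\mathcal W$ and $L$. We do not claim optimal dependence on these parameters, and the nonconvex constant grows at least exponentially in $LR^2$. We have not analyzed kernel approximations of the entropy step.

## Appendix A. Proof of Lemma 2

Put
$$u=\log(p/\tilde p),\quad K=\int u\,dp=\mathrm{KL}(p\|\tilde p),\quad A=\|u\|_{L^2(p)},\quad J=\|\nabla u\|_{L^2(p)},\quad w=W_2(p,\tilde p).$$
The field $\nabla u$ is $2L$-Lipschitz and bounded by $2LR$. Both densities integrate to one, so $u$ vanishes somewhere. Hence $|u|\le2LR^2$.

**Step 1: $A^2\le2MK$.** For real $s$,
$$e^{-s}-1+s\ge\frac{s^2}{2+|s|}.$$
For $s\le0$ the left side is at least $s^2/2$. For $s\ge0$ the claim is equivalent to $(2+s)e^{-s}-2+s\ge0$. This function vanishes at zero and has derivative $1-(1+s)e^{-s}\ge0$. Now substitute $s=u$, integrate against $p$, and use $\int e^{-u}dp=1$.

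**Step 2: $J^2\le3\Gamma^2LA$.** If $A>RJ$, then $J^2\le2LRJ\le2LA$. So assume $A\le RJ$, and put $D=d+LR^2$. Thus $\Gamma=(D+2)R/r$.

The outer normal $\mathbf n$ satisfies $\langle x,\mathbf n\rangle\ge r$ almost everywhere on $\partial\mathcal W$. For a Lipschitz scalar or vector function $\phi$, the divergence theorem applied to $x|\phi|^2p$ gives
$$r\int_{\partial\mathcal W}|\phi|^2p\le D\int|\phi|^2dp+2R\int|\phi|\,\|\nabla\phi\|_{\rm op}\,dp.$$
Taking $\phi=u$ and then $\phi=\nabla u$ yields
$$r\int_{\partial\mathcal W}u^2p\le DA^2+2RAJ\le(D+2)RAJ,$$
$$r\int_{\partial\mathcal W}|\nabla u|^2p\le DJ^2+4LRJ\le2(D+2)LRJ.$$
Almost everywhere, $|\Delta u-\langle\nabla f,\nabla u\rangle|\le2LD$. Integration by parts and Cauchy–Schwarz therefore give
$$J^2=\int_{\partial\mathcal W}u\,\partial_{\mathbf n}u\;p-\int u\,(\Delta u-\langle\nabla f,\nabla u\rangle)\,dp\le\Gamma\sqrt{2LA}\,J+2LDA.$$
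The first term on the right is at most $J^2/2+\Gamma^2LA$. Since $4D\le(D+2)^2\le\Gamma^2$, the claim follows.

**Step 3: $K\le Jw+Lw^2/2$.** This is the HWI inequality of Otto and Villani (2000). We include a proof because of the boundary. Let $(X,\tilde X)$ optimally couple $p$ and $\tilde p$, and let $\mu_s$ be the law of $(1-s)X+s\tilde X$. Entropy is convex along this geodesic (Ambrosio et al., 2008, Proposition 9.3.9), and $\tilde f$ is $L$-smooth. Hence
$$\int u\,d\mu_s\le\mathrm{KL}(\mu_s\|p)+\int u\,d\mu_s=\mathrm{KL}(\mu_s\|\tilde p)\le(1-s)K+\tfrac L2s(1-s)w^2.$$
Thus $K\le s^{-1}\int u\,d(p-\mu_s)+Lw^2/2$. As $s\downarrow0$, the first term tends to the mean of $\langle\nabla u(X),X-\tilde X\rangle$, which is at most $Jw$.

**Part (a).** Step 3, with $J\le2LR$ and $w\le R$, gives $K\le3LRw$. If $K\le Lw^2$, we are done because $Lw^2\le\omega(w)$. Otherwise Step 3 gives $K\le2Jw$. Steps 1 and 2 then give
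$$K^4\le16w^4\cdot9\Gamma^4L^2A^2\le288M\Gamma^4L^2w^4K.$$
Since $288^{1/3}<7$, part (a) follows.

**Parts (b) and (c).** For $\lambda>0$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(q\|\tilde p)=\mathrm{KL}(q\|p)+\int u\,dq\le(1+\lambda^{-1})\,\mathrm{KL}(q\|p)+\lambda^{-1}\log\int e^{\lambda u}dp.$$
For $\lambda=1/(2M)$ we have $|\lambda u|\le1$, so $e^{\lambda u}\le1+\lambda u+\lambda^2u^2$. The last term is then at most $K+\lambda A^2\le2K$, which proves (b).

For $\lambda=1/a$, use $e^{\lambda u}\le1+\lambda u+\lambda^2e^{2\lambda M}u^2$ and Step 1. This proves (c). ∎

## Appendix B. Proof of Lemma 3

**The entropy step.** Let $\mu=(\mathrm{id}-hg)_\#q$ and $\Psi_\mu(\nu)=2h\mathcal H(\nu)+W_2^2(\nu,\mu)$. A minimizer $q^+$ over $\mathcal P_2(\mathcal W)$ exists by compactness and lower semicontinuity. We claim that every $\nu\in\mathcal P_2(\mathcal W)$ of finite entropy satisfies
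$$\Psi_\mu(q^+)+W_2^2(q^+,\nu)\le\Psi_\mu(\nu).\tag{3}$$

Take $\mu'\in\mathcal P_2(\mathbb R^d)$ of finite entropy, and let $T_0,T_1$ be its optimal maps to $q^+$ and $\nu$. The laws $\nu_s=((1-s)T_0+sT_1)_\#\mu'$ are supported in $\mathcal W$. Along this generalized geodesic, entropy is convex and $W_2^2(\cdot,\mu')$ is $2$-convex (Ambrosio et al., 2008, Proposition 9.3.9 and Lemma 9.2.1). That is,
$$\Psi_{\mu'}(\nu_s)\le(1-s)\Psi_{\mu'}(q^+)+s\Psi_{\mu'}(\nu)-s(1-s)W_2^2(q^+,\nu).$$
Let $\mu'\to\mu$ by Gaussian smoothing. Then $W_2^2(\cdot,\mu')\to W_2^2(\cdot,\mu)$ uniformly on $\mathcal P_2(\mathcal W)$, so the left side has lower limit at least $\Psi_\mu(q^+)$. Rearranging, dividing by $s$ and letting $s\downarrow0$ proves (3). Uniqueness follows from (3).

By gluing, take $X\sim q$, $Y=X-hg(X)$, $X^+\sim q^+$ and $Z\sim p$ such that $(Y,X^+)$ and $(X,Z)$ are optimal couplings. Write $\mathsf E$ for expectation over these variables, and put $\Delta^2=\mathsf E|X^+-X|^2$.

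**Part (a).** Inequality (3) with $\nu=p$ gives
$$\begin{aligned}W_2^2(q^+,p)+2h(\mathcal H(q^+)-\mathcal H(p))&\le\mathsf E|Y-Z|^2-\mathsf E|Y-X^+|^2\\&=W_2^2(q,p)-\Delta^2-2h\,\mathsf E\langle g(X),X^+-Z\rangle.\end{aligned}$$
By convexity and smoothness,
$$\langle\nabla f(X),X^+-Z\rangle\ge f(X^+)-f(Z)-\tfrac L2|X^+-X|^2.$$
For the error term,
$$-2h\,\mathsf E\langle e(X),X^+-Z\rangle\le-2h\,\mathsf E\langle e(X),X-Z\rangle+\tfrac12\Delta^2+2h^2\delta^2.$$
The total coefficient of $\Delta^2$ is $hL-1/2\le0$. The identity $\mathrm{KL}(q^+\|p)=\mathcal H(q^+)-\mathcal H(p)+\mathsf E[f(X^+)-f(Z)]$ completes the proof.

**Part (b).** Minimality gives $\Psi_\mu(q^+)\le\Psi_\mu(q)\le2h\mathcal H(q)+\mathsf E|X-Y|^2$. For $h=1/(2L)$, this reads
$$\mathcal H(q^+)\le\mathcal H(q)-L\Delta^2-\mathsf E\langle g(X),X^+-X\rangle.$$
Adding the smoothness inequality for $f$ yields
$$\mathrm{KL}(q^+\|p)\le\mathrm{KL}(q\|p)-\tfrac L2\Delta^2+\delta\Delta\le\mathrm{KL}(q\|p)-\tfrac L4\Delta^2+\delta^2/L.\tag{4}$$

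Let $\psi$ be a smooth vector field compactly supported in the interior of $\mathcal W$. For small $|s|$, the law of $X^++s\psi(X^+)$ is feasible. Its entropy is $\mathcal H(q^+)-\mathsf E\log\det(I+s\nabla\psi(X^+))$. Its squared distance to $\mu$ is at most $\mathsf E|X^++s\psi(X^+)-Y|^2$, with equality at $s=0$. Differentiating at this minimum gives
$$\mathsf E\,\mathrm{div}\,\psi(X^+)=h^{-1}\mathsf E\langle X^+-Y,\psi(X^+)\rangle.$$
So $q^+$ has weak gradient $-q^+(x)\,\mathsf E[(X^+-Y)/h\mid X^+=x]$. Consequently
$$\nabla\log\frac{q^+}p(X^+)=\mathsf E\big[\nabla f(X^+)-\nabla f(X)-2L(X^+-X)-e(X)\ \big|\ X^+\big].$$
Thus $\mathcal I(q^+\|p)\le(3L\Delta+\delta)^2$. Lemma 1 gives $\Delta^2\ge c\,\mathrm{KL}(q^+\|p)-C\delta^2$. Substituting this into (4) proves (b). ∎

## Appendix C. Proof of Theorem 1

Put $\ell_t=\mathrm{KL}(q_t\|p_t)$ and $K_t=\mathrm{KL}(q_{t+1}\|p_t)$. Since $q_1$ is uniform and $f_1$ has oscillation at most $LR^2$, we have $\ell_1\le M$.

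**General potentials.** Let $c_0$ be the constant $c$ of Lemma 3(b). Combine that lemma with Lemma 2(a) and with Lemma 2(c) for $a=c_0/2$. This gives
$$\ell_{t+1}\le\frac{1+c_0/2}{1+c_0}\,\ell_t+C(\delta_t^2+w_t^{4/3}).$$
Summing over $t<T$ proves (1).

**Convex potentials.** Define $s_t\ge0$ by $s_t^2=W_2^2(q_{t+1},p_t)+K_t/L$. Lemma 3(a) and Cauchy–Schwarz give
$$s_t\le W_2(q_t,p_t)+\delta_t/L.\tag{5}$$
By Lemma 1, $W_2(q_{t+1},p_t)\le\gamma s_t$, where $\gamma^{-2}=1+1/(L\tau)$. Hence
$$s_1\le R+\delta_1/L,\qquad s_t\le\gamma s_{t-1}+w_{t-1}+\delta_t/L.$$
Moreover $(1-\gamma)^{-1}\le2(1+L\tau)\le6M$. Young's convolution inequality yields
$$\sum_{t<T}K_t\le L\sum_{t<T}s_t^2\le108M^2\Big(LR^2+L\sum_{t<T}w_t^2+\frac1L\sum_{t<T}\delta_t^2\Big).$$
Lemma 2 gives $\ell_{t+1}\le3MK_t+2\omega(w_t)$. Summing and using $Lw_t^2\le\omega(w_t)$ proves (2).

**Independent particles.** Write $g_t=\nabla\hat f_t$ and $\hat F(q)=\mathcal H(q)+\int\hat f_t\,dq$. The law of the reflected diffusion is the Wasserstein gradient flow of $\hat F$ (Ambrosio et al., 2009). Since $\hat f_t$ is convex, this flow satisfies the integrated evolution variational inequality
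$$W_2^2(q_{t+1},\nu)+2h\big(\hat F(q_{t+1})-\hat F(\nu)\big)\le W_2^2(q_t,\nu).$$
Take $\nu=p_t$ and $h=1/(2L)$. The function $\hat f_t-f_t$ is $\delta_t$-Lipschitz, so $\hat F(q_{t+1})-\hat F(p_t)\ge K_t-\delta_ts_t$. Hence $s_t^2\le W_2^2(q_t,p_t)+\delta_ts_t/L$, which implies (5). The rest of the proof is unchanged. ∎

## Appendix D. Proof of Theorem 2

For $t>T$, set $f_t=f_T$, $e_t=0$ and $\epsilon_t=\epsilon_T$. This does not affect $q_1,\dots,q_T$. Fix an epoch $N$ and write
$$\sigma=\epsilon_{N/2},\qquad V^{(N)}=\sum_{t=N/2}^{2N-1}w_t,\qquad U^{(N)}=\sum_{t=N/2}^{2N-1}w_t^{4/3}.$$

**Step 1: one tracker.** Fix $j$, put $n=2^j$, and drop the superscript $j$ from $n_t^j$ and $h_t^j$. Define
$$x_t^2=\mathbb EW_2^2(q_t^j,p_t),\qquad y_t^2=\mathbb EW_2^2(q_{t+1}^j,p_t),\qquad K_t=\mathbb E\,\mathrm{KL}(q_{t+1}^j\|p_t).$$
The optimal coupling of $q_t^j$ and $p_t$ is $\mathcal F_{t-1}$-measurable. The linear error term in Lemma 3(a) therefore has mean zero, and
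$$y_t^2+2h_tK_t\le x_t^2+2h_t^2\sigma^2,\qquad x_{t+1}\le y_t+w_t.\tag{6}$$
Lemma 1 gives $y_t^2\le\tau K_t$. Also $1+2h_t/\tau=1+3/n_t\ge(1+1/n_t)^2$. With $\gamma_t=n_t/(n_t+1)$, it follows that
$$x_{t+1}\le\gamma_t\sqrt{x_t^2+2h_t^2\sigma^2}+w_t.$$

By induction and the triangle inequality, $x_t\le v_t+z_t$, where
$$v_{t+1}^2=\gamma_t^2(v_t^2+2h_t^2\sigma^2),\quad v_{N/2}=R,\qquad z_{t+1}=\gamma_tz_t+w_t,\quad z_{N/2}=0.$$
A second induction gives
$$v_t^2\le\frac{R^2m^2}{(m+t-N/2)^2}+\frac{9\tau^2\sigma^2}{2n_t}.$$
For the first term, use $n_t\le m+t-N/2$. For the second, use $\gamma_t^2(n_t^{-1}+n_t^{-2})=(n_t+1)^{-1}\le n_{t+1}^{-1}$.

For $N\le t\le2N$ we have $n_t=m+n/2$. On this range the step size is a constant $h\asymp1/n$, and
$$v_t^2\le\bar v^2:=C(N^{-2}+\sigma^2/n).$$

**Step 2: one interval.** Let $I=\{a+1,\dots,a+n\}$ be a dyadic subinterval of $\{N+1,\dots,2N\}$. Using the tracker with $2^j=n$, define
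$$Z(I)=z_a+\sum_{t=a}^{a+n-1}w_t.$$
Then $x_t\le\bar v+Z(I)$ for $a\le t\le a+n$. The second inequality in (6) implies $x_{t+1}^2-y_t^2\le2w_tx_{t+1}$. Summing the first inequality in (6) therefore gives
$$2h\sum_{t=a}^{a+n-1}K_t\le x_a^2+2\sum_{t=a}^{a+n-1}w_tx_{t+1}+2nh^2\sigma^2\le3(\bar v+Z(I))^2+2nh^2\sigma^2.$$
By Lemma 2(a) and (b),
$$\sum_{t\in I}\mathbb E\,\mathrm{KL}(q_t^j\|p_t)\le C\Big(\frac n{N^2}+\sigma^2+nZ(I)^2+\sum_{t\in I}w_{t-1}^{4/3}\Big).\tag{7}$$

Put $\bar\gamma=1-1/(m+1+n/2)$. Then $z_a\le\sum_{N/2\le t<a}\bar\gamma^{\,a-1-t}w_t$ and $\bar\gamma^{\,n}\le e^{-1/(m+2)}$. The left endpoints of the intervals of length $n$ are spaced $n$ apart. Summing a geometric series, and using Young's convolution inequality when $n=1$, we obtain
$$\sum_{|I|=n}Z(I)\le CV^{(N)},\qquad\sum_{|I|=1}Z(I)^2\le C\sum_{t=N/2}^{2N-1}w_t^2\le CU^{(N)}.\tag{8}$$

**Step 3: a comparator partition.** Starting from the whole epoch, halve an interval $I$ whenever $|I|>1$ and $|I|Z(I)^2>\sigma^2$. The resulting partition $P^*$ is deterministic. By (8), its number $b$ of splits satisfies
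$$b\le\sum_j\min\big\{N2^{-j},\ CV^{(N)}2^{j/2}/\sigma\big\}\le CN^{1/3}(V^{(N)}/\sigma)^{2/3}.$$
The last inequality sums the two geometric sequences on either side of their crossing point.

The partition has $b+1$ intervals and prior mass at least $2^{-(2b+1)}$. Each of its intervals is a singleton or satisfies $|I|Z(I)^2\le\sigma^2$. Write $\ell_t(P)=\mathrm{KL}(q_t^P\|p_t)$. By (7) and (8),
$$\sum_{t=N+1}^{2N}\mathbb E\ell_t(P^*)+\sigma^2\log\frac1{\pi_N(P^*)}\le C\Phi_N,\tag{9}$$
where
$$\Phi_N=N^{-1}+U^{(N)}+\sigma^2+(N\sigma^4)^{1/3}(V^{(N)})^{2/3}.$$

**Step 4: aggregation.** Up to a term independent of $P$, the score in Algorithm 2 equals $\ell_t(P)+\zeta_t(P)$, where
$$\zeta_t(P)=\int\!\!\int_0^1\langle e_t(sx),x\rangle\,ds\;(q_t^P-p_t)(x)\,dx.$$
The law $q_t^P$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the variable $\zeta_t(P)$ is thus a fixed average of variables $\langle a,e_t(y)\rangle$ with $|a|\le R\|q_t^P-p_t\|_1$. In particular it has mean zero. Jensen's inequality, Assumption 3 and Pinsker's inequality give
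$$\mathbb E[e^{-\eta\zeta_t(P)}\mid\mathcal F_{t-1}]\le e^{\eta^2\sigma^2R^2\ell_t(P)}=e^{\eta\ell_t(P)/2}.$$

Define
$$G_t=\sum_P\pi_{t-1}(P)e^{-\eta\ell_t(P)/2-\eta\zeta_t(P)},\qquad\Xi_t=\sum_P\pi_{t-1}(P)e^{-\eta\ell_t(P)-\eta\zeta_t(P)}.$$
Then $\mathbb EG_t\le1$. Convexity of KL and Jensen's inequality give
$$\frac\eta2\,\mathrm{KL}(q_{t+1}\|p_t)\le\log\sum_P\pi_t(P)e^{\eta\ell_t(P)/2}=\log G_t-\log\Xi_t.$$
The normalizers telescope, so
$$\prod_{t=N+1}^{2N}\Xi_t\ge\pi_N(P^*)\exp\Big(-\eta\sum_{t=N+1}^{2N}\big(\ell_t(P^*)+\zeta_t(P^*)\big)\Big).$$
Sum over $t$, use $\log G_t\le G_t-1$, and take expectations. With (9), this gives
$$\sum_{t=N+1}^{2N}\mathbb E\,\mathrm{KL}(q_{t+1}\|p_t)\le2\sum_{t=N+1}^{2N}\mathbb E\ell_t(P^*)+4R^2\sigma^2\log\frac1{\pi_N(P^*)}\le C\Phi_N.$$

**Step 5: all epochs.** The first three rounds cost at most $3M$. Applying Lemma 2 to pass from $p_t$ to $p_{t+1}$ gives
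$$\mathbb E\mathcal R(T)\le C\Big(1+U_T+\sum_N\Phi_N\Big),$$
where $N$ ranges over the powers of two in $[2,T]$.

Each $w_t$ belongs to at most two epochs, so $\sum_NU^{(N)}\le2U_T$ and $\sum_NV^{(N)}\le2V_T$. Since $\epsilon_t$ is nonincreasing,
$$\sum_N\epsilon_{N/2}^2\le2\sum_{t\le T}\frac{\epsilon_t^2}t,\qquad\sum_NN\epsilon_{N/2}^4\le4\sum_{t\le T}\epsilon_t^4.$$
Hölder's inequality with exponents $3$ and $3/2$, applied to the last term of $\Phi_N$, completes the proof. ∎

## Appendix E. Proof of Theorem 3

It suffices to force each term separately, since the largest term is at least a fixed fraction of the sum. Every random sequence of targets below is drawn before play. A lower bound on the average therefore also holds for some fixed sequence.

### E.1 The movement terms

Here the gradients are exact. Let $p^0\propto e^{-L|x|^2/4}$ on $\mathcal W$. Fix a nonzero smooth function $\phi$ with compact support in the interior of $\mathcal W$, away from the origin. For $\lambda\ge1$, put
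$$b_\lambda=\partial_1\big(\phi(x)\sin(\lambda x_1)\big),\qquad p^{a,\lambda}=p^0+\kappa ab_\lambda,\qquad|a|\le\lambda^{-3}.$$
We have $\int b_\lambda=0$ and $\|b_\lambda\|_{C^2}\le C\lambda^3$. Also $\|b_\lambda\|_1\ge c\lambda$, because $\|b_\lambda\|_1/\lambda$ is continuous and positive and tends to $(2/\pi)\|\phi\|_1$.

Choose $\kappa>0$ small, depending only on $\mathcal W$ and $L$. Then $p^{a,\lambda}\ge p^0/2$ is a density. Its potential has Hessian between $0$ and $LI$, and the gradient of the potential vanishes at the origin.

As $a$ varies, $p^{a,\lambda}$ solves the continuity equation with flux $-\kappa\phi\sin(\lambda x_1)$ in the first coordinate direction. The densities are bounded below. After decreasing $\kappa$ if necessary, the Benamou–Brenier formula therefore gives
$$W_2(p^{a,\lambda},p^{a',\lambda})\le|a-a'|.\tag{10}$$

We build targets $p_t=p^{a_t,\lambda_t}$, starting from $a_1=0$ and $\lambda_1=1$. Call a round $t<T$ *active* if $\bar w_t>0$ and $|a_t|\le\bar w_t/2$.

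- In an active round, set $\lambda_{t+1}=\bar w_t^{-1/3}$ and $a_{t+1}=\pm\bar w_t/2$, with a fresh uniform sign.
- In any other round, keep the frequency and the sign, and decrease $|a_t|$ by $\bar w_t/2$.

The set of active rounds is deterministic. By (10), passing through $p^0$ in active rounds, we have $w_t\le\bar w_t$.

The budgets of the inactive rounds directly following an active round $t$ sum to at most $\bar w_t$. Their $4/3$ powers thus sum to at most $\bar w_t^{4/3}$. All budgets before the first active round are zero. Hence the active rounds carry at least half of $\sum_{t<T}\bar w_t^{4/3}$.

After an active round, $q_{t+1}$ is independent of the new sign. Pinsker's inequality and the triangle inequality give
$$\mathbb E\,\mathrm{KL}(q_{t+1}\|p_{t+1})\ge\tfrac18\big(\kappa\bar w_t\|b_{\lambda_{t+1}}\|_1\big)^2\ge c\,\bar w_t^{4/3}.$$
This proves the movement term in (a). Taking $\lfloor V\rfloor$ budgets equal to one and the rest equal to zero forces regret $c\lfloor V\rfloor$ in (b).

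### E.2 A location family

Let $\mathbf u$ be the first coordinate vector and $\beta=\min\{r/2,\,1/L,\,1/(\tau L)\}$. Put $f^\theta(x)=\frac L2|x-\beta\theta\mathbf u|^2$, with corresponding law $p^\theta$. For $\theta\in[-1,1]$, this potential is convex and satisfies Assumption 2. Lemma 1 gives
$$W_2(p^\theta,p^{\theta'})\le\tfrac\tau2L\beta|\theta-\theta'|\le|\theta-\theta'|.$$

The mean $\varphi(\theta)=\int x_1\,dp^\theta$ has derivative $L\beta\operatorname{Var}_{p^\theta}(x_1)\ge c$ on $[-1,1]$. Given $q_t$, let $\hat\theta_t\in[-1,1]$ minimize $|\varphi(\hat\theta_t)-\int x_1\,dq_t|$. Lemma 1 then gives
$$\mathrm{KL}(q_t\|p^\theta)\ge\tau^{-1}\Big(\int x_1\,dq_t-\varphi(\theta)\Big)^2\ge c(\hat\theta_t-\theta)^2.$$
We use $f_t=f^{\theta_t}$ and $g_t=\nabla f^{Y_t}$ for a scalar observation $Y_t$. The error is $L\beta(\theta_t-Y_t)\mathbf u$, and $L\beta\le1$. It remains to bound scalar prediction errors from below.

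### E.3 The constant term and arbitrary errors

Let $\theta_t=\theta$ be uniform on $[0,1)$. The first prediction has mean squared error at least $1/12$. This gives the constant term in both parts.

Let $Y_t$ be the left endpoint of the dyadic interval that contains $\theta$ and has length in $(\epsilon_t/2,\epsilon_t]$. If $\epsilon_t=0$, let $Y_t=\theta$. Then $|e_t|\le\epsilon_t$.

The intervals are nested. Given $Y_1,\dots,Y_t$, the parameter is therefore uniform on the last one. Hence $\mathbb E(\hat\theta_{t+1}-\theta)^2\ge\epsilon_t^2/48$. This completes (a).

### E.4 Centered errors

Let $Y_t=\theta_t+\epsilon_t\xi_t$, with independent standard Gaussians $\xi_t$. Assumption 3 holds.

First take $\theta_t=\theta$, with prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This prior has Fisher information $\pi^2$. The van Trees inequality bounds the Bayes risk below by the reciprocal of the prior information plus the data information (Gill and Levit, 1995). Thus
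$$\mathbb E(\hat\theta_t-\theta)^2\ge\Big(\pi^2+\sum_{s<t}\epsilon_s^{-2}\Big)^{-1}\ge\frac{\epsilon_t^2}{\pi^2t}.$$
This gives the term $\sum_t\epsilon_t^2/t$.

For the last term, consider the epochs $\{N,\dots,2N-1\}$ with $N=2^k\ge1$ and $2N-1\le T$. Put
$$\sigma_N=\epsilon_{2N-1},\qquad Q=\sum_NN\sigma_N^4,\qquad v_N=\frac{VN\sigma_N^4}Q,\qquad b_N=N^{1/3}(v_N/\sigma_N)^{2/3}.$$
Then $\sum_Nv_N=V$ and $\sum_Nb_N\sigma_N^2=V^{2/3}Q^{1/3}$. Monotonicity of $\epsilon_t$ gives $\sum_{t\le T}\epsilon_t^4\le1+2Q$.

Call an epoch *regular* if $1\le b_N\le N$. The other epochs are controlled by terms we have already forced:

- If $b_N<1$, then $b_N\sigma_N^2\le2\sum_{t=N}^{2N-1}\epsilon_t^2/t$.
- If $b_N>N$, then $v_N>N\sigma_N$, so $b_N\sigma_N^2\le\sigma_Nv_N\le v_N$.

Consequently
$$V^{2/3}\Big(\sum_{t\le T}\epsilon_t^4\Big)^{1/3}\le C\Big(1+V+\sum_{t\le T}\frac{\epsilon_t^2}t+\sum_{N\text{ regular}}b_N\sigma_N^2\Big).\tag{11}$$
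It suffices to force the final sum.

Set $\theta_t=0$ outside the regular epochs. In a regular epoch, choose a power of two $b\in(b_N/2,b_N]$ and form $b$ blocks of length $n=N/b$. On each block let $\theta_t=\pm\alpha$, where $\alpha=\sigma_N/(2\sqrt n)$ and the signs of the blocks are independent and uniform.

Each block adds at most $2\alpha$ to the path length. The epoch therefore adds at most $\sigma_Nb^{3/2}N^{-1/2}\le v_N$, and so $V_T\le V$.

Fix a round in a block and condition on all other signs. The two possible laws of the preceding observations have KL divergence at most $n(2\alpha)^2/(2\sigma_N^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(x-\alpha)^2+(x+\alpha)^2\ge2\alpha^2$, the mean squared prediction error in that round is at least $\alpha^2/2$.

The epoch thus contributes at least $b\sigma_N^2/8\ge b_N\sigma_N^2/16$. Summing over the regular epochs and applying (11) proves (b). ∎
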